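\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\xs}{\tilde{x}^*}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}

\title{Byzantine-Robust Decentralized Stochastic Optimization\\ with Minimax-Optimal Learning Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately a decentralized network can minimize a strongly convex finite sum under Byzantine attacks. The answer depends on the ratio $\delta=b/h$, where $b$ bounds the number of Byzantine neighbors of a regular agent and $h$ measures the edge expansion of the regular network. Suppose that $\delta\le1$, the local costs are $\mu$-strongly convex, and their gradients at the optimum have norms at most $\zeta$. We give a variance-reduced primal-dual method that converges linearly to a mean-square error of $(1+\epsilon)\delta^2\zeta^2/\mu^2$ per agent, in every dimension. No method can improve on $\delta^2\zeta^2/\mu^2$ by more than a factor $1+\delta$ in the worst case. Compared with the guarantee of BRAVO, the error is smaller by a factor of order $R$ on expanders and $R^2$ on complete graphs, where $R$ is the number of regular agents. For $\delta<1/2$, a multistage variant bounds the error of every regular agent without knowing the heterogeneity. When $\delta$ is bounded away from $1/2$, it is order-optimal under all moment conditions on the heterogeneity simultaneously.
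\end{abstract}

\section{Introduction}

In \textit{decentralized stochastic optimization}, $N$ agents train a common model by sampling their own data and talking to their neighbors. If agent $w$ holds the sample costs $F_{w,1},\dots,F_{w,J}$, the task is
\begin{equation}\label{eq:all}
\min_{\tilde x\in\R^p}\ \frac1N\sum_{w=1}^N F_w(\tilde x),\qquad F_w(\tilde x):=\frac1J\sum_{j=1}^J F_{w,j}(\tilde x).
\end{equation}
Some agents may be Byzantine \cite{lamport}, which means that they collude and send arbitrary messages. When the local costs differ, a lying agent can look like a regular agent with unusual data, so some learning error is unavoidable.

Peng, Li and Ling \cite{bravo} showed that variance reduction gives linear convergence to an error that is free of the stochastic gradient noise. The error of their method, BRAVO, is order-optimal among subgradient methods for a total variation (TV) penalized problem with a given penalty parameter. They asked for the corresponding lower bound for first-order methods on the unpenalized problem. This paper answers that question in the minimax sense, for arbitrary methods, and gives algorithms that attain the bound.

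\subsection{Related works}

\textit{TV-penalized methods} go back to Ben-Ameur, Bianchi and Jakubowicz \cite{benameur}. For scalar models, they characterize the exactness of the penalty by flows and cuts, and derive an ADMM with projected edge multipliers. They also compute the bias in average consensus when stubborn agents are adjacent to all regular agents. Our first method builds on these ideas. Stochastic subgradient versions that tolerate Byzantine agents appear in \cite{rsa,drsa}, and a sublinearly convergent ADMM with a server appears in \cite{lin}. BRAVO \cite{bravo} adds variance reduction. Prox-DBRO-VR \cite{proxdbro} and RED-SEGA \cite{redsega} cover composite costs and general penalty norms, and the latter allows gradient sketching and time-varying networks. Their error bounds are expressed through the penalty parameter and are not matched by a lower bound for general methods.

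\textit{Robust aggregation methods} replace neighbor averaging by clipping or trimming \cite{he,wu,dual}. The strongest guarantee that we know for general sparse graphs is due to Gaucher, Dieuleveut and Hendrikx \cite{gaucher}. Their practical rule tolerates $b$ Byzantine neighbors when $4b$ is below the algebraic connectivity, and their bound on the squared bias is inversely proportional to the normalized spectral gap. Peng, Li, Vlaski and Ling \cite{label} obtain an error quadratic in the local fraction of poisoned neighbors. They require an $\infty$-norm mixing condition which, for doubly stochastic weights, forces every closed neighborhood to contain more than half of the regular agents.

\textit{Lower bounds} are well understood when a server is present \cite{bucketing,shi}, where they depend on the global fraction of Byzantine agents. In the decentralized case, the error bounds in \cite{bravo} and \cite{label} concern particular families of updates. The impossibility result in \cite{gaucher} covers all algorithms, but locates the breakdown point rather than the error below it.

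\subsection{Our contributions}

\noindent\textbf{(C1)} We propose CLIMB, which uses \underline{CLI}pped \underline{M}ultipliers against \underline{B}yzantine agents. Under the assumptions of \cite{bravo}, it improves both the error and the rate in the main theorem there (Theorem \ref{thm:main}). Its error per agent can be made arbitrarily close to $\delta^2\zeta^2/\mu^2$. With $\kappa$ the condition number, the factor $J\kappa^2$ in the iteration complexity becomes $J+\kappa^2$, or $J+\kappa$ for convex samples. The part of the error caused by the step size becomes quadratic in it, instead of linear.

\smallskip
\noindent\textbf{(C2)} We propose AdaCLIMB, which adapts to unknown heterogeneity and controls the worst regular agent (Theorem \ref{thm:ada}). For average consensus, it removes the inverse spectral gap from the bound of \cite{gaucher}, under a weaker condition on the graph.

\smallskip
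\noindent\textbf{(C3)} We prove matching lower bounds for all methods (Theorem \ref{thm:lower}). For bounded heterogeneity, the leading constant is sharp as $\delta\to0$. If the agents know only their own neighborhoods, the bounds persist when the global fraction of Byzantine agents tends to zero. They therefore do not follow from the bounds with a server.

\section{Problem Formulation}

The agents communicate in synchronous rounds over an undirected graph. They are split into a regular set $\cR$ of size $R\ge2$ and a Byzantine set $\cB$ of size $B$, and the regular agents do not know the split. The neighbors of $w$ form the set $\cN_w=\cR_w\cup\cB_w$, where $\cR_w\subseteq\cR$ and $\cB_w\subseteq\cB$. We write $d_w:=|\cN_w|$, and $\cE_R$ for the set of edges with two regular endpoints. Byzantine agents know all costs and the entire past, and may send different messages to different neighbors. A missing or malformed message is replaced by a default value.

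The regular agents seek
\begin{equation}\label{eq:goal}
\xs:=\arg\min_{\tilde x\in\R^p}\frac1R\sum_{w\in\cR}F_w(\tilde x).
\end{equation}
The vector $x\in\R^{pR}$ collects their models $x_w$, and $x^*$ consists of $R$ copies of $\xs$. Unmarked norms are Euclidean. Let $A$ be the oriented agent-edge incidence matrix of $(\cR,\cE_R)$, acting on blocks in $\R^p$, and let $\sigma$ be its smallest nonzero singular value.

\begin{assumption}\label{as:conn}
\textbf{(Network Connectivity)} The graph $(\cR,\cE_R)$ is connected.
\end{assumption}

Thus $\sigma^2$ is the algebraic connectivity of the regular network. We measure heterogeneity only at the optimum. Put $a_w:=F_w'(\xs)$, so that $\sum_{w\in\cR}a_w=0$, and define
\[
\zeta_q:=\Big(\frac1R\sum_{w\in\cR}\|a_w\|^q\Big)^{1/q}\quad(1\le q<\infty),\qquad \zeta_\infty:=\max_{w\in\cR}\|a_w\|.
\]

\subsection{Prior work of BRAVO}

BRAVO takes variance-reduced subgradient steps on the local costs plus an $\ell_1$ penalty on the differences between neighbors. Its guarantee for \eqref{eq:goal} uses a penalty parameter $\lambda_{\rm B}\ge(\sqrt R/\sigma)\max_w\|a_w\|_\infty$. Suppose that the local costs are $\mu$-strongly convex, the sample costs are $L$-smooth, and $\kappa:=L/\mu$. For a step size $\alpha=O(\mu/(L^2J))$, \cite[Theorem 1]{bravo} bounds $\E\|x^k-x^*\|^2$ by a geometrically decaying term plus an error that is at best of order
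\begin{equation}\label{eq:bravo}
\frac{p\lambda_{\rm B}^2}{\mu^2}\sum_{w\in\cR}|\cB_w|^2+\frac{\alpha p\lambda_{\rm B}^2}{\mu}\sum_{w\in\cR}d_w^2 .
\end{equation}

\subsection{Weakness of BRAVO}

The requirement on the penalty implies $p\lambda_{\rm B}^2\ge R\zeta_\infty^2/\sigma^2$. On a complete graph we have $\sigma^2=R$, so \eqref{eq:bravo} is at least $B^2\zeta_\infty^2/\mu^2$ per agent. However, an agent that simply minimizes its own cost has squared error at most $\|a_w\|^2/\mu^2$. With a single Byzantine agent, the bound therefore shows no gain from collaboration. The lower bound of \cite{bravo} does not exclude such a gain, because it treats $\lambda_{\rm B}$ as given.

Two further losses remain. The subgradients oscillate around consensus, which causes the second term of \eqref{eq:bravo}. Also, the penalty is dictated by the most atypical agent, through a gradient at the unknown point $\xs$.

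\section{Our Proposed Methods}

\begin{assumption}\label{as:samp}
\textbf{(Independent and Uniformly Random Sampling)} The indices $i_w^k$ are uniform on $\{1,\dots,J\}$. They and all other random draws of the regular agents are independent of each other and of the past.
\end{assumption}

Like \cite{bravo}, we use the corrected stochastic gradient
\begin{equation}\label{eq:g}
g_w^k=F'_{w,i_w^k}(x_w^k)-F'_{w,i_w^k}(\phi^k_{w,i_w^k})+\frac1J\sum_{j=1}^JF'_{w,j}(\phi_{w,j}^k),\qquad \phi^0_{w,j}=x_w^0 .
\end{equation}
After $g_w^k$ is formed, SAGA \cite{saga} replaces the reference point with index $i_w^k$ by $x_w^k$. LSVRG \cite{lsvrg} instead replaces all reference points by $x_w^k$ with probability $1/J$. Our results hold for both rules.

In CLIMB, agent $w$ stores a multiplier $s_{wv}\in\R^p$ for each neighbor $v$. Let $\clip_\lambda$ be the projection onto the ball of radius $\lambda$ centered at zero. Let $\Pi_{X_w}$ be the projection onto a closed convex set $X_w$, which is $\R^p$ unless stated otherwise. The updates are
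\begin{align}
x_w^{k+1}&=\Pi_{X_w}\Big(x_w^k-\alpha\Big(g_w^k+\sum_{v\in\cN_w}s_{wv}^k\Big)\Big),\qquad \hat x_w^k=2x_w^{k+1}-x_w^k,\label{eq:primal}\\
s_{wv}^{k+1}&=\clip_\lambda\Big(s_{wv}^k+\frac{\hat x_w^k-\hat x^k_{v\to w}}{2\alpha(d_w+d_v)}\Big).\label{eq:dual}
\end{align}
Here $\hat x^k_{v\to w}$ is the vector received from $v$, which equals $\hat x_v^k$ if $v$ is regular. Degrees are exchanged once, and a Byzantine neighbor may report any positive integer. Without attacks and sampling, this is the primal-dual splitting of Condat \cite{condat} and V\~u \cite{vu} for a Euclidean TV penalty, with edge-dependent dual step sizes. Per iteration, it uses as many gradients and messages as BRAVO.

\begin{algorithm}[ht]
\caption{CLIMB, at regular agent $w$}
\textbf{Input:} $x_w^0\in X_w$, $\lambda$, $\alpha$. Set $s^0_{wv}=0$ for all $v\in\cN_w$.
\begin{algorithmic}[1]
\For{$k=0,1,\dots$}
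\State Draw $i_w^k$, form $g_w^k$ by \eqref{eq:g}, and then update the reference points.
\State Compute $x_w^{k+1}$ and $\hat x_w^k$ by \eqref{eq:primal}, and send $\hat x_w^k$ to the neighbors.
\State Update the multipliers by \eqref{eq:dual}.
\EndFor
\end{algorithmic}
\end{algorithm}

AdaCLIMB runs CLIMB in stages, halving the penalty together with a trust radius. At some unknown stage the penalty becomes too small to be useful. The remaining radii are summable, so the accuracy reached by then is preserved. This is in the spirit of Lepski's adaptation method \cite{lepski}.

The trust regions must all contain $\xs$, whereas CLIMB controls only an average over the agents. We bridge this gap by \textit{screening}. Starting from $z_w=y_w$, where $y_w$ is the output of CLIMB, the agents exchange their current vectors and simultaneously update
\begin{equation}\label{eq:screen}
z_w\leftarrow z_w-\eta\Big(\frac h2\sign(z_w-y_w)+\sum_{v\in\cN_w}\sign(z_w-z_{v\to w})\Big).
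\end{equation}
The sign is taken coordinatewise, with $\sign(0)=0$. Sign dynamics of this kind were used for median consensus in \cite{benameur,franceschelli}. We prove a finite-time bound for them that is uniform over the agents under Byzantine attacks. Line 6 of Algorithm \ref{alg:ada} is the confidence amplification of Nemirovski and Yudin \cite{ny}. The parameters are specified in the next section.

\begin{algorithm}[ht]
\caption{AdaCLIMB, at regular agent $w$}\label{alg:ada}
\textbf{Input:} initial model $c_w^0$ and radius $r_0>0$.
\begin{algorithmic}[1]
\For{$t=0,1,\dots$}
\State Set $r_t=2^{-t}r_0$ and $X_w=\{y:\|y-c_w^t\|\le r_t\}$.
\For{$i=1,\dots,M_t$}
\State Run CLIMB afresh from $c_w^t$ for $K$ iterations with $(\lambda_t,\alpha)$, and call the result $y_w$.
\State Set $z_w=y_w$. For $j=0,\dots,\lceil\log_2(48\sqrt p)\rceil-1$, apply \eqref{eq:screen} $K'$ times with $\eta=\eta_{t,j}$. Store the result as candidate $i$.
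\EndFor
\State Pick a candidate within $r_t/3$ of more than $M_t/2$ candidates, or $c_w^t$ if there is none.
\State Let $c_w^{t+1}$ be the projection of the picked point onto $X_w$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

\subsection{Assumptions}

The conditions on the costs are those of \cite{bravo}, with $\mu$ and $L$ the worst constants over the regular agents.

\begin{assumption}\label{as:sc}
\textbf{(Strong Convexity)} Each $F_w$, $w\in\cR$, is $\mu$-strongly convex.
\end{assumption}
\begin{assumption}\label{as:lip}
\textbf{(Lipschitz Continuous Gradients)} Each $F'_{w,j}$, $w\in\cR$, is $L$-Lipschitz.
\end{assumption}

Set $\ell:=L$ if all sample costs are convex, and $\ell:=L^2/\mu$ otherwise. Co-coercivity in the first case, and the two assumptions in the second, give
\begin{equation}\label{eq:ell}
\frac1J\sum_{j=1}^J\|F'_{w,j}(y)-F'_{w,j}(\xs)\|^2\le\ell\,\langle F_w'(y)-a_w,\,y-\xs\rangle\qquad\text{for all }y\in\R^p.
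\end{equation}

Let $\TV(x):=\sum_{(w,v)\in\cE_R}\|x_w-x_v\|$, with each edge counted once. The \textit{expansion} $h_*$ of the regular network is the largest number such that
\begin{equation}\label{eq:h}
\TV(x)\ge h_*\min_{c\in\R^p}\sum_{w\in\cR}\|x_w-c\|\qquad\text{for all }x\in\R^{pR}.
\end{equation}
The last assumption is used only to choose parameters.

\begin{assumption}\label{as:known}
\textbf{(Known Network Bounds)} The agents know $N$ and positive numbers $h\le h_*$, $b\ge\max_{w\in\cR}|\cB_w|$ and $d\ge\max_{w\in\cR}d_w$. We write $\delta:=b/h$.
\end{assumption}

\subsection{Main theorems}

For $S\subseteq\cR$, let $\partial S$ be the set of edges of $\cE_R$ that leave $S$. The Cheeger constant is $\iota:=\min_{0<|S|\le R/2}|\partial S|/|S|$. The following lemma combines the flow duality of \cite{benameur} with the classical embedding of Euclidean distances into $L_1$; see \cite{llr}.

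\begin{lemma}\label{lem:flow}
Under Assumption \ref{as:conn}, the following hold for every $p$.

(i) $\max\{\iota/2,\ \sigma^2/2,\ \sigma/\sqrt R\}\le h_*\le\iota$.

(ii) If $\sum_{w\in\cR}a'_w=0$ and $\max_w\|a'_w\|\le\lambda h_*$, then $As^*=-a'$ for some $s^*\in\R^{p|\cE_R|}$ whose blocks have norms at most $\lambda$.
\end{lemma}

Our first theorem strengthens \cite[Theorem 1]{bravo}.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:conn}--\ref{as:lip} hold and let $\epsilon\in(0,1]$. Run CLIMB with $\lambda\ge\zeta_\infty/h_*$ and
\begin{equation}\label{eq:step}
0<\alpha\le\min\Big\{\frac{\epsilon}{24\ell},\ \frac1{2\mu J}\Big\}.
\end{equation}
Then, for every attack and every $k\ge0$,
\begin{equation}\label{eq:main}
\E\|x^k-x^*\|^2\le5\kappa\Big(1-\frac{\alpha\mu}4\Big)^k\|x^0-x^*\|^2+\Delta,
\end{equation}
where
\begin{equation}\label{eq:Delta}
\Delta:=\frac{(1+\epsilon)^5\lambda^2}{\mu^2}\sum_{w\in\cR}|\cB_w|^2+\frac{56\alpha^2\lambda^2}{\epsilon}\sum_{w\in\cR}d_w^2 .
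\end{equation}
If Assumption \ref{as:known} also holds and $\zeta\ge\zeta_\infty$, then $\lambda=\zeta/h$ and $\alpha=\min\{\frac\epsilon{24\ell},\frac1{2\mu J},\frac{\epsilon b}{8\mu d}\}$ give
\begin{equation}\label{eq:tuned}
\frac\Delta R\le(1+\epsilon)^6\,\frac{\delta^2\zeta^2}{\mu^2},\qquad \frac1{\alpha\mu}=O\Big(J+\frac1\epsilon\Big(\frac\ell\mu+\frac db\Big)\Big).
\end{equation}
\end{theorem}

\begin{remark}
Take $\lambda=\zeta_\infty/h_*>0$. By Lemma \ref{lem:flow}, every penalty allowed in \cite{bravo} satisfies
\[
p\lambda_{\rm B}^2/\lambda^2\ge Rh_*^2/\sigma^2\ge\max\{1,Rh_*/2\}.
\]
Up to an absolute constant, \eqref{eq:Delta} with $\epsilon=1$ improves \eqref{eq:bravo} by this factor on every connected regular network. The factor is of order at least $R$ on expanders and $R^2$ on complete graphs. This gain comes from the smaller penalty. The multipliers give the second term a further factor $\alpha\mu$. When all degrees are of order $d$ and all $|\cB_w|$ of order $b$, balancing the two error terms costs $O(J+\ell/\mu+d/b)$ iterations per constant-factor decrease, against order $J\kappa^2+(d/b)^2$ in \cite{bravo}. If $\cB=\emptyset$, the proof also shows that CLIMB converges exactly with a constant step size.
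\end{remark}

A few atypical agents can make $\zeta_\infty$ large. For $0<\delta\le1$, a finer measure of heterogeneity is
\begin{equation}\label{eq:H}
H(\delta):=\min_{\tau\ge0}\Big\{\delta\tau+\frac1R\sum_{w\in\cR}(\|a_w\|-\tau)_+\Big\}.
\end{equation}
If $\tau$ is the $\lceil\delta R\rceil$-th largest of the $\|a_w\|$, the braces equal $\frac1R\sum_w\vartheta_w\|a_w\|$ for weights $\vartheta_w\in[0,1]$ that sum to $\delta R$. H\"older's inequality then gives
\begin{equation}\label{eq:holder}
H(\delta)\le\delta^{1-1/q}\zeta_q\qquad\text{for all }q\in[1,\infty].
\end{equation}

\begin{theorem}\label{thm:ada}
Let Assumptions \ref{as:conn}--\ref{as:known} hold with $\theta:=1-2\delta>0$. Let $r_0\ge\max_{w\in\cR}\|c_w^0-\xs\|$, $\pi\in(0,1)$ and $\Lambda:=\ln(9N/\theta)$. Run AdaCLIMB with
\begin{gather*}
\lambda_t=\frac{\sqrt\theta\,\mu r_t}{2^9b},\qquad
\alpha=\min\Big\{\frac1{24\ell},\frac1{2\mu J},\frac b{2\mu d}\Big\},\qquad
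K=\Big\lceil\frac4{\alpha\mu}\ln\frac{2^{16}\kappa}\theta\Big\rceil,\\
\eta_{t,j}=\frac{2^{1-j}r_t\,\theta h}{64\Lambda d^2},\qquad
K'=\Big\lceil\frac{512\Lambda d^2}{\theta^2h^2}\Big\rceil,\qquad
M_t=\Big\lceil8\ln\frac{(t+1)(t+2)}\pi\Big\rceil .
\end{gather*}
For every attack, with probability at least $1-\pi$, all $t\ge0$ satisfy
\begin{equation}\label{eq:ada}
\max_{w\in\cR}\|c_w^t-\xs\|\le\max\Big\{2^{-t}r_0,\ \frac{C\,H(\delta)}{\theta\mu}\Big\},
\end{equation}
where $C$ is an absolute constant. One may take $C=3\cdot2^{19}$.
\end{theorem}

No parameter involves the heterogeneity, and overestimating $r_0$ costs only logarithmically many stages. Stage $t$ uses $O(M_tK)$ expected sample gradients per agent and $O(M_t(K+K'\log(2p)))$ rounds. Convergence is thus linear up to the factor $M_t$, which is doubly logarithmic in the accuracy.

\begin{remark}
Consider average consensus, where $F_w(\tilde x)=\frac12\|\tilde x-y_w\|^2$ and $\zeta_2^2$ is the variance of the inputs. Put $\delta_{\rm G}:=4b/\sigma^2$, and let $\gamma:=\sigma^2/\|A\|^2$ be the normalized spectral gap. For unit edge weights and $\delta_{\rm G}<1$, \cite[Corollary 3.4 and Theorem 4.1]{gaucher} bound the squared bias of the practical rule there by
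\[
\frac{4\delta_{\rm G}}{\gamma(1-\delta_{\rm G})^2}\,\zeta_2^2 .
\]
With $h=\sigma^2/2$, Theorem \ref{thm:ada} and \eqref{eq:holder} give the squared error $O(\delta_{\rm G}\zeta_2^2/(1-\delta_{\rm G})^2)$, without the factor $1/\gamma$. With $h=h_*$, the condition $4b<\sigma^2$ relaxes to $2b<h_*$. The gain is in order, since our constant is large and has not been optimized. The method of \cite{gaucher} has other advantages: it needs neither $h$ nor $r_0$, reaches exact consensus, and extends to non-convex costs.
\end{remark}

We now turn to lower bounds. A \textit{method} is any possibly randomized rule by which an agent computes its messages and models from its own costs and the messages it has received. Computation and message lengths are unlimited. An agent knows which neighbor sent a message, but relayed messages carry no signatures. The method may be given any of the numerical parameters above.

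Fix $p$, $J$ and $L\ge\mu>0$. Let $\mathcal P_q(b,h,\zeta)$ be the class of networks, costs and attacks that satisfy Assumptions \ref{as:conn}, \ref{as:sc} and \ref{as:lip}, with $h_*\ge h$, $\max_{w\in\cR}|\cB_w|\le b$ and $\zeta_q\le\zeta$.

\begin{theorem}\label{thm:lower}
Let $1\le b\le h$ be integers, $\delta=b/h$ and $\zeta>0$. Put $\varrho:=\delta^{1-1/q}\zeta/\mu$ if $q\in[2,\infty]$, and let $\varrho$ be half of this expression if $q\in[1,2)$. For every method, there are two instances in $\mathcal P_q(b,h,\zeta)$, with $R$ arbitrarily large, such that at every time $k$ each of the inequalities
\begin{equation}\label{eq:lower}
\frac1R\,\E\|x^k-x^*\|^2\ge\frac{\varrho^2}{1+\delta},\qquad
\Pr\Big(\max_{w\in\cR}\|x_w^k-\xs\|\ge\varrho\Big)\ge\frac12
\end{equation}
holds for at least one of the two. This is true in both of the following settings.

(a) Every agent knows the whole graph.

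(b) Every agent knows only the labels of itself and its neighbors, and the instances have only $B=h$ Byzantine agents in total.
\end{theorem}

Let $\mathcal M_q$ be the infimum over methods of the supremum over $\mathcal P_q(b,h,\zeta)$ of $\limsup_k\frac1R\E\|x^k-x^*\|^2$.

\begin{corollary}
Let $b,h$ be positive integers and $\bar\delta:=\min\{1,b/h\}$. Then
\[
\frac1{1+\bar\delta}\cdot\frac{\bar\delta^2\zeta^2}{\mu^2}\le\mathcal M_\infty\le\frac{\bar\delta^2\zeta^2}{\mu^2},
\qquad
\mathcal M_q=\Theta\Big(\frac{\bar\delta^{\,2-2/q}\zeta^2}{\mu^2}\Big)\quad(2\le q<\infty),
\]
where the implied constants are absolute.
\end{corollary}

\begin{proof}
The class grows with $b$, so Theorem \ref{thm:lower} gives the lower bounds. Local minimization has mean-square error at most $\zeta_2^2/\mu^2\le\zeta^2/\mu^2$. This gives the upper bounds when $q=\infty$ and $b\ge h$, and when $q<\infty$ and $b>h/4$. For $q=\infty$ and $b<h$, let $\epsilon\to0$ in \eqref{eq:tuned}. For $q<\infty$ and $b\le h/4$, start AdaCLIMB at the local minimizers with $r_0=N^{1/q}\zeta/\mu$. Its distance to $\xs$ never exceeds $3r_0$, so \eqref{eq:holder} and \eqref{eq:ada} give the claim as $\pi\to0$.
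\end{proof}

By \eqref{eq:holder} and the second inequality in \eqref{eq:lower}, AdaCLIMB is also order-optimal for the worst agent, for all $q\in[1,\infty]$ at once, whenever $\delta$ is bounded away from $1/2$.

\section{Conclusions}

For strongly convex local costs, the minimax learning error is governed by the ratio of the number of Byzantine neighbors to the expansion of the regular network. CLIMB attains it for bounded heterogeneity with an asymptotically sharp constant, and AdaCLIMB attains its order without knowing the heterogeneity.

These results are theoretical, and we report no experiments. Optimality is proved over the class of networks with given $b$ and $h$, not for each individual graph, and we do not claim that the number of rounds is optimal. It also remains open whether Theorem \ref{thm:ada} extends to $1/2\le\delta<1$.

\appendix

\section{Proof of Lemma \ref{lem:flow}}

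(i) In \eqref{eq:h}, let $x_w$ be a fixed unit vector on a set $S$ with $|S|\le R/2$, and zero elsewhere. This gives $|\partial S|\ge h_*|S|$, so $h_*\le\iota$.

Let $\bar x$ be the mean of the $x_w$. The chain
\[
\TV(x)\ge\|A^\top x\|\ge\sigma\Big(\sum_w\|x_w-\bar x\|^2\Big)^{1/2}\ge\frac\sigma{\sqrt R}\sum_w\|x_w-\bar x\|
\]
shows that $h_*\ge\sigma/\sqrt R$.

Let $\varphi:=\min_{\emptyset\ne S\subsetneq\cR}R|\partial S|/(|S|(R-|S|))$. Taking the smaller side of a cut shows $\varphi\ge\iota$. The Rayleigh quotient of the centered indicator of $S$ shows $\varphi\ge\sigma^2$. For scalars $y_w$ with level sets $S_t=\{w:y_w>t\}$,
\[
\sum_{w<v}|y_w-y_v|=\int|S_t|(R-|S_t|)\,dt\le\frac R\varphi\int|\partial S_t|\,dt=\frac R\varphi\sum_{(w,v)\in\cE_R}|y_w-y_v| .
\]
Apply this to $y_w=\langle u,x_w\rangle$ and average over a uniformly random unit vector $u$. Since $\E|\langle u,z\rangle|$ is a fixed positive multiple of $\|z\|$, we obtain
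\[
\sum_w\|x_w-\bar x\|\le\frac2R\sum_{w<v}\|x_w-x_v\|\le\frac2\varphi\TV(x).
\]
Hence $h_*\ge\varphi/2$, which completes (i).

(ii) The set $\{As:\max_{(w,v)\in\cE_R}\|s_{wv}\|\le\lambda\}$ is compact and convex, with support function $\lambda\TV$. For any $x$, let $c$ attain the minimum in \eqref{eq:h}. Then
\[
\langle-a',x\rangle=-\sum_w\langle a'_w,x_w-c\rangle\le\lambda h_*\sum_w\|x_w-c\|\le\lambda\TV(x).
\]
By the separation theorem, $-a'$ belongs to the set. \qed

\section{Proof of Theorem \ref{thm:main}}

We prove a more general statement, which is also needed for Theorem \ref{thm:ada}.

\begin{lemma}\label{lem:general}
Let Assumptions \ref{as:conn}--\ref{as:lip} and \eqref{eq:step} hold with $\epsilon\in(0,1]$, and let $\xs\in X_w$ for all $w\in\cR$. Suppose that $a_w=a'_w+\rho_w$, where $\sum_wa'_w=0$ and $\max_w\|a'_w\|\le\lambda h_*$. Put $X:=\prod_wX_w$ and $P:=\sup_{x\in X}\langle\rho,x^*-x\rangle\ge0$. Then CLIMB satisfies \eqref{eq:main} with $\Delta+16P/\mu$ in place of $\Delta$.
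\end{lemma}

\begin{proof}
\textbf{Step 1.} By induction, $s^k_{wv}=-s^k_{vw}$ on every edge of $\cE_R$. Collect these multipliers in $s^k$, one per oriented edge. Put $u_w^k:=\sum_{v\in\cB_w}s_{wv}^k$. Clipping gives
\[
\|u^k\|^2\le U^2:=\lambda^2\sum_{w\in\cR}|\cB_w|^2,
\]
and \eqref{eq:primal} reads $x^{k+1}=\Pi_X(x^k-\alpha(g^k+As^k+u^k))$.

Take $s^*$ from Lemma \ref{lem:flow}(ii). Define $e^k:=x^k-x^*$, $f^k:=s^k-s^*$ and $G^k:=g^k-a+u^k$. Then
\[
g^k+As^k+u^k=G^k+\rho+Af^k .
\]
Introduce the quadratic forms
\[
|f|^2:=2\alpha^2\sum_{(w,v)\in\cE_R}(d_w+d_v)\|f_{wv}\|^2,\qquad
Q(e,f):=\|e\|^2-2\alpha\langle Af,e\rangle+|f|^2 .
\]
The Cauchy--Schwarz inequality at each agent gives $2\alpha^2\|Af\|^2\le|f|^2$. Since $2\alpha\langle Af,e\rangle\le\frac12\|e\|^2+2\alpha^2\|Af\|^2$, we have $Q(e,f)\ge\frac12\|e\|^2$. In particular, $\sqrt Q$ is a seminorm.

Write $Q^k:=Q(e^k,f^k)$. The blocks of $f^k$ have norms at most $2\lambda$, so $|f^k|^2\le\omega^2:=8\alpha^2\lambda^2\sum_wd_w^2$. The triangle inequality for $\sqrt Q$ gives $|\sqrt{Q^k}-\|e^k\||\le\omega$. By Young's inequality,
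\begin{equation}\label{eq:compare}
\frac{Q^k}{1+\epsilon}-\frac{\omega^2}\epsilon\le\|e^k\|^2\le(1+\epsilon)\Big(Q^k+\frac{\omega^2}\epsilon\Big).
\end{equation}

\textbf{Step 2.} If $y^+$ is the projection of $y-g$ onto a closed convex set containing $z$, then
\[
\|y^+-z\|^2\le\|y-z\|^2-\|y^+-y\|^2-2\langle g,y^+-z\rangle .
\]
Apply this to \eqref{eq:primal} with $z=x^*$. Apply it also to \eqref{eq:dual} on each edge of $\cE_R$, with $z=s^*_{wv}$ and weight $2\alpha^2(d_w+d_v)$. Since $A^\top x^*=0$, we get
\begin{align*}
\|e^{k+1}\|^2&\le\|e^k\|^2-\|e^{k+1}-e^k\|^2-2\alpha\langle G^k+\rho+Af^k,e^{k+1}\rangle,\\
|f^{k+1}|^2&\le|f^k|^2-|f^{k+1}-f^k|^2+2\alpha\langle Af^{k+1},2e^{k+1}-e^k\rangle .
\end{align*}
The bilinear terms satisfy
\begin{align*}
&\langle Af^{k+1},2e^{k+1}-e^k\rangle-\langle Af^k,e^{k+1}\rangle\\
&\qquad=\langle Af^{k+1},e^{k+1}\rangle-\langle Af^k,e^k\rangle+\langle A(f^{k+1}-f^k),e^{k+1}-e^k\rangle .
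\end{align*}
Adding the two inequalities therefore gives
\begin{align}
Q^{k+1}&\le Q^k-Q(e^{k+1}-e^k,f^{k+1}-f^k)-2\alpha\langle G^k+\rho,e^{k+1}\rangle\nonumber\\
&\le Q^k-2\alpha\langle G^k,e^k\rangle+2\alpha^2\|G^k\|^2+2\alpha P.\label{eq:Qstep}
\end{align}
The last line uses $Q(e,f)\ge\frac12\|e\|^2$ and Young's inequality for $\langle G^k,e^{k+1}-e^k\rangle$.

\textbf{Step 3.} Let $\E_k$ condition on everything before the draws of iteration $k$. This information determines $u^k$. Define
\[
D^k:=\sum_w\langle F_w'(x_w^k)-a_w,e_w^k\rangle\ge\mu\|e^k\|^2,\qquad
S^k:=\sum_w\frac1J\sum_j\|F'_{w,j}(\phi_{w,j}^k)-F'_{w,j}(\xs)\|^2 .
\]
With $i=i_w^k$ and $Y:=F'_{w,i}(\phi^k_{w,i})-F'_{w,i}(\xs)$, we have
\[
g_w^k-a_w=\big(F'_{w,i}(x_w^k)-F'_{w,i}(\xs)\big)-(Y-\E_kY).
\]
Hence $\E_kg_w^k=F_w'(x_w^k)$, and \eqref{eq:ell} gives $\E_k\|g^k-a\|^2\le2\ell D^k+2S^k$. Under both SAGA and LSVRG, each $\phi_{w,j}^k$ is replaced by $x_w^k$ with probability $1/J$. Thus
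\[
\E_k\|G^k\|^2\le4\ell D^k+4S^k+2U^2,\qquad
\E_kS^{k+1}\le\Big(1-\frac1J\Big)S^k+\frac\ell JD^k .
\]
Set $W^k:=16J\alpha^2S^k$ and $V^k:=Q^k+W^k$. Then \eqref{eq:Qstep} yields
\[
\E_kV^{k+1}\le V^k-2\alpha(1-12\alpha\ell)D^k-\frac{W^k}{2J}+2\alpha U\|e^k\|+4\alpha^2U^2+2\alpha P .
\]

\textbf{Step 4.} Let $\nu:=\mu/(1+\epsilon)$. From \eqref{eq:step} and $\ell\ge\mu$ we have
\[
(1-12\alpha\ell)\mu\ge(1-\epsilon/2)\mu\ge\nu,\qquad \alpha\nu\le\frac1{2J},\qquad4\alpha\nu\le\epsilon .
\]
Together with $2U\|e^k\|\le\nu\|e^k\|^2+U^2/\nu$, these give
\begin{equation}\label{eq:rec}
\E_kV^{k+1}\le V^k-\alpha\nu\big(\|e^k\|^2+W^k\big)+\alpha\nu Z,\qquad
Z:=\frac{(1+\epsilon)^3U^2}{\mu^2}+\frac{4P}\mu .
\end{equation}
By \eqref{eq:compare}, $\|e^k\|^2+W^k\ge V^k/(1+\epsilon)-\omega^2/\epsilon$. Iterating \eqref{eq:rec} and using $\nu/(1+\epsilon)\ge\mu/4$, we obtain
\[
\E V^k\le(1-\alpha\mu/4)^kV^0+(1+\epsilon)(Z+\omega^2/\epsilon).
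\]
The right inequality of \eqref{eq:compare} now gives
\[
\E\|e^k\|^2\le2(1-\alpha\mu/4)^kV^0+(1+\epsilon)^2Z+6\omega^2/\epsilon .
\]
Since $s^0=0$, we have $|f^0|\le\omega/2$ and $Q^0\le2\|e^0\|^2+\omega^2/2$. By \eqref{eq:ell} and \eqref{eq:step}, $W^0\le16J\alpha^2\ell L\|e^0\|^2\le\kappa\|e^0\|^2/3$. Hence $2V^0\le5\kappa\|e^0\|^2+\omega^2$. The terms that do not decay total at most
\[
\frac{(1+\epsilon)^5U^2}{\mu^2}+\frac{16P}\mu+\frac{7\omega^2}\epsilon=\Delta+\frac{16P}\mu . \qedhere
\]
\end{proof}

Taking $a'=a$ and $\rho=0$ proves \eqref{eq:main}. For the parameters in \eqref{eq:tuned}, the two terms of $\Delta/R$ are at most $(1+\epsilon)^5\delta^2\zeta^2/\mu^2$ and $\epsilon\delta^2\zeta^2/\mu^2$. This proves Theorem \ref{thm:main}. If $\cB=\emptyset$, then $Z=0$, and summing \eqref{eq:rec} gives $\sum_k\E\|e^k\|^2<\infty$, as claimed in Remark 1.

\section{Proof of Theorem \ref{thm:ada}}

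We first show that screening turns an average bound into a uniform one, with no loss in $R$ or $p$.

\begin{lemma}\label{lem:screen}
Use the assumptions and parameters of Theorem \ref{thm:ada}, and write $r=r_t$. If $\|y_w-\xs\|\le2r$ for all $w\in\cR$, then under any attack the output of line 5 of Algorithm \ref{alg:ada} satisfies
\[
\max_{w\in\cR}\|z_w-\xs\|\le\Big(\frac8{\theta R}\sum_{w\in\cR}\|y_w-\xs\|^2\Big)^{1/2}+\frac r{24}.
\]
\end{lemma}

\begin{proof}
Translate so that $\xs=0$. Until the last paragraph, fix one coordinate and treat $y_w,z_w$ as scalars. Put
\[
\beta:=\Big(\frac8{\theta R}\sum_wy_w^2\Big)^{1/2},\qquad \mathcal O:=\{w\in\cR:y_w>\beta\}.
\]
Chebyshev's inequality gives $|\mathcal O|\le\theta R/8$. Let $\chi_w$ be the increment of $z_w$ in one application of \eqref{eq:screen}. Since $h\le\iota\le d$, we have $|\chi_w|\le2d\eta$. Note also that $b=(1-\theta)h/2$.

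\textbf{Step 1.} Consider a level set $S=\{w\in\cR:z_w>l\}$. In the sum $\sum_{w\in S}\chi_w$, the edges inside $S$ cancel, every edge of $\partial S$ contributes $-\eta$, and the Byzantine neighbors contribute at most $\eta b|S|$. For every $l$, therefore,
\begin{equation}\label{eq:flux0}
\sum_{w\in S}\chi_w\le\eta\big((h/2+b)|S|-|\partial S|\big)\le\eta(1-\theta/2)h|S| .
\end{equation}
We claim that, for $l\ge\beta$,
\begin{equation}\label{eq:flux}
\sum_{w\in S}\chi_w\le-\eta\theta h|S|/4 .
\end{equation}
If $|S|\le R/2$, then $|\partial S|\ge h|S|$, and the first inequality of \eqref{eq:flux0} gives the bound $-\eta\theta h|S|/2$. If $|S|>R/2$, then $|\mathcal O|\le\theta|S|/4$, and every $w\in S\setminus\mathcal O$ has $z_w>y_w$. The sum is then at most
\[
\eta\big(-\tfrac h2|S|+h|\mathcal O|+b|S|\big)\le-\eta\theta h|S|/4 .
\]
This proves \eqref{eq:flux}.

\textbf{Step 2.} Put $E_j:=2^{1-j}r$. We show by induction that $\max_wz_w\le\beta+E_j$ after $j$ phases. This holds for $j=0$. During phase $j$, let
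\[
\varsigma:=\frac{E_j}{2\Lambda},\qquad \xi_w:=\exp\Big(\frac{z_w-\beta}\varsigma\Big),\qquad\Phi:=\sum_{w\in\cR}\xi_w .
\]
Write $\xi_w=\int_0^\infty\mathbf 1[\xi_w>s]\,ds$. Using \eqref{eq:flux} for $s\ge1$ and \eqref{eq:flux0} for $s<1$, we obtain
\[
\sum_w\xi_w\chi_w=\int_0^\infty\sum_{w:\,\xi_w>s}\chi_w\,ds\le-\frac{\eta\theta h}4\Phi+\eta hR .
\]
The step size satisfies $\eta/\varsigma=\theta h/(32d^2)$, so $|\chi_w|/\varsigma\le\theta h/(16d)\le1$. Since $\exp(u)\le1+u+u^2$ for $|u|\le1$, the potential after one update obeys
\begin{align*}
\Phi^+&\le\Phi-\frac{\theta^2h^2}{128d^2}\Phi+\frac{\theta h^2}{32d^2}R+\frac{\theta^2h^2}{256d^2}\Phi\\
&=\Big(1-\frac{\theta^2h^2}{256d^2}\Big)\Phi+\frac{\theta^2h^2}{256d^2}\cdot\frac{8R}\theta .
\end{align*}
At the start of the phase, $\Phi\le R\exp(2\Lambda)$. After $K'$ updates, $\Phi\le R+8R/\theta\le\exp(\Lambda)$. Hence $\max_wz_w\le\beta+\varsigma\Lambda=\beta+E_{j+1}$, which completes the induction.

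The same argument applies to $-z_w$. After the last phase, coordinate $i$ of every regular $z_w$ has absolute value at most $\beta_i+r/(24\sqrt p)$, where $\beta_i$ is the threshold of that coordinate. Since $\sum_i\beta_i^2=\frac8{\theta R}\sum_w\|y_w\|^2$, the triangle inequality in $\R^p$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ada}]
Put $H:=H(\delta)$ and $r_*:=2^{19}H/(\theta\mu)$. Condition on a history at the start of stage $t$ for which
\begin{equation}\label{eq:inv}
\max_{w\in\cR}\|c_w^t-\xs\|\le r_t,
\end{equation}
and suppose that $r:=r_t\ge r_*$. We show that \eqref{eq:inv} holds at stage $t+1$ with high probability. Note that each $X_w$ contains $\xs$ and has diameter $2r$.

\textbf{Step 1.} Let $\tau$ attain the minimum in \eqref{eq:H} and put $\Gamma:=\frac1R\sum_w(\|a_w\|-\tau)_+$, so that $H=\delta\tau+\Gamma$. Define
\[
a'_w:=\clip_\tau(a_w)-\frac1R\sum_{v\in\cR}\clip_\tau(a_v),\qquad\rho_w:=a_w-a'_w .
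\]
Since $\sum_va_v=0$, the subtracted mean has norm at most $\Gamma$. Thus
\[
\sum_wa'_w=0,\qquad\|a'_w\|\le\tau+\Gamma\le H/\delta,\qquad\sum_w\|\rho_w\|\le2R\Gamma\le2RH .
\]
From $r\ge r_*$ we get $H\le2^{-19}\theta\mu r\le\lambda_tb$, so $\|a'_w\|\le\lambda_th$. Lemma \ref{lem:general} therefore applies to each of the $M_t$ runs, with $\epsilon=1$ and $P\le4rRH$. Conditionally on everything before the run,
\[
\frac1R\,\E\sum_w\|y_w-\xs\|^2\le5\kappa\exp\Big(-\frac{\alpha\mu K}4\Big)r^2+\frac{32\lambda_t^2b^2}{\mu^2}+56\alpha^2\lambda_t^2d^2+\frac{64rH}\mu .
\]
The four terms are each at most $2^{-13}\theta r^2$, by the choices of $K$, $\lambda_t$, $\alpha$ and $r_*$, respectively.

\textbf{Step 2.} By Markov's inequality, $\frac1R\sum_w\|y_w-\xs\|^2\le2^{-9}\theta r^2$ with conditional probability at least $3/4$. Call such a run good. By Lemma \ref{lem:screen}, a good run gives every regular agent a candidate within $r/8+r/24=r/6$ of $\xs$. By the Azuma--Hoeffding inequality, more than half of the runs are good, except with probability at most
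\[
\exp(-M_t/8)\le\frac\pi{(t+1)(t+2)} .
\]
Suppose that more than half are good. Every good candidate then passes the test in line 6. Every candidate that passes is within $r/3$ of a good one, and hence within $r/2$ of $\xs$. Projection onto $X_w$ does not increase this distance, so \eqref{eq:inv} holds at stage $t+1$.

\textbf{Step 3.} Let $T$ be the first index with $r_T<r_*$, or $T=\infty$ if $H=0$. The failure probabilities sum to at most $\pi$. With probability at least $1-\pi$, therefore, \eqref{eq:inv} holds for all $t\le T$. Line 7 always ensures $\|c_w^{t+1}-c_w^t\|\le r_t$. For $t\ge T$, it follows that
\[
\|c_w^t-\xs\|\le r_T+\sum_{s\ge T}r_s=3r_T<3r_* .
\]
This proves \eqref{eq:ada}.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

We use two indistinguishable instances, as in \cite{bucketing}. For (b), the Byzantine agents simulate absent agents, as in \cite{flm}. The main task is to construct a graph with the required expansion.

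\textbf{Step 1.} Take any integer $t\ge\max\{4,h\}$, and put $n:=th$ and $m:=tb=\delta n$. The graph has five disjoint groups: a clique $\mathcal C$ of size $n$, two groups $\mathcal Q_\pm$ of size $h$, and two groups $\mathcal T_\pm$ of size $m-h$. For each sign, join every agent of $\mathcal T_\pm$ to every agent of $\mathcal Q_\pm$. Number the agents of each group from zero, and join $u\in\mathcal C$ to the agents $u,u+1,\dots,u+b-1$ modulo $h$ in each of $\mathcal Q_+$ and $\mathcal Q_-$. Every agent of $\mathcal Q_\pm$ then has exactly $m$ neighbors in $\mathcal C$.

In instance $\pm$, the regular set is $\mathcal C\cup\mathcal Q_\pm\cup\mathcal T_\pm$, so $R=(1+\delta)n$. The regular network is connected. Agents in $\mathcal C$ have $b$ Byzantine neighbors, and the other regular agents have none.

\textbf{Step 2.} We verify that $h_*\ge h$, dropping the sign from the notation. Given $x$, let $c$ be the mean of the $x_u$ over $\mathcal C$, and put $\psi_w:=\|x_w-c\|$. Split $\TV(x)=\TV_{\mathcal{TQ}}+\TV_{\mathcal{QC}}+\TV_{\mathcal C}$ by the type of edge. Summing $\psi_w\le\|x_w-x_v\|+\psi_v$ over the edges of the first type, and then of the second type, gives
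\[
h\sum_{\mathcal T}\psi_w\le\TV_{\mathcal{TQ}}+(m-h)\sum_{\mathcal Q}\psi_w,\qquad
m\sum_{\mathcal Q}\psi_w\le\TV_{\mathcal{QC}}+b\sum_{\mathcal C}\psi_w .
\]
Since $\mathcal C$ is a clique, $\sum_{\mathcal C}\psi_w\le\frac2n\TV_{\mathcal C}$. As $n\ge4h\ge2(h+b)$, this gives
\[
(h+b)\sum_{\mathcal C}\psi_w\le\TV_{\mathcal C}.
\]
Adding the three inequalities yields $h\sum_{w\in\cR}\psi_w\le\TV(x)$, as required.

\textbf{Step 3.} Fix a unit vector $\mathbf e$. Give agent $w$ the identical sample costs $F_{w,j}(\tilde x)=\frac\mu2\|\tilde x-y_w\|^2$, where
\[
y_w=0\ \text{ on }\mathcal C,\qquad y_w=\pm\frac{1+\delta}\delta\,\varrho\,\mathbf e\ \text{ on }\mathcal Q_\pm\cup\mathcal T_\pm .
\]
The optimum of instance $\pm$ is $\pm\varrho\mathbf e$. The norm $\|a_w\|$ equals $\mu\varrho$ on $\mathcal C$ and $\mu\varrho/\delta$ on the other regular agents. Hence
\[
\zeta_\infty=\frac{\mu\varrho}\delta,\qquad
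\zeta_q^q=(\mu\varrho)^q\,\delta^{1-q}\,\frac{1+\delta^{q-1}}{1+\delta}\quad(q<\infty).
\]
The last fraction is at most $1$ for $q\ge2$ and at most $2$ for $q\ge1$. By the definition of $\varrho$, both instances belong to $\mathcal P_q(b,h,\zeta)$. By symmetry, all their numerical parameters agree.

\textbf{Step 4.} Consider the reference execution in which all five groups follow the method with these costs and these parameter values.

In setting (a), the network is the whole graph. In instance $\pm$, the Byzantine set is $\mathcal Q_\mp\cup\mathcal T_\mp$, and its agents act as in the reference execution.

In setting (b), give $\mathcal T_+$ and $\mathcal T_-$ the same set of labels. This is consistent because no agent is adjacent to both groups. The network of instance $\pm$ omits $\mathcal T_\mp$, and its Byzantine set is $\mathcal Q_\mp$, so $B=h$. These agents jointly simulate $\mathcal T_\mp$ and otherwise act as in the reference execution.

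In either setting, the models of the agents in $\mathcal C$ have the same joint law in the two instances. For every $y\in\R^p$,
\[
\|y-\varrho\mathbf e\|^2+\|y+\varrho\mathbf e\|^2\ge2\varrho^2 .
\]
Summing over $\mathcal C$, the average of $\frac1R\E\|x^k-x^*\|^2$ over the two instances is at least $n\varrho^2/R=\varrho^2/(1+\delta)$. This gives the first inequality in \eqref{eq:lower}. The model of any fixed agent in $\mathcal C$ is always at distance at least $\varrho$ from one of $\pm\varrho\mathbf e$. One of these two events has probability at least $1/2$, which gives the second inequality. \qed

\end{document}
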